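# Self-generated temperature and a return ceiling in the many-agent limit of natural policy gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rate of a policy gradient has been likened to a temperature. When $p$ agents share one reward, however, each agent's noise comes from the exploration of the others, so the system sets its own temperature. We study this feedback for the sampled natural policy gradient with $K$ actions per agent. We let $p\to\infty$ at fixed $K$, with learning rate $\alpha$ of order $1/p$, runs of order $p$ steps, and a baseline within $O(\sqrt p)$ of the return. Under a smoothness condition that covers lattice and Gaussian spin glasses, we prove that the learning rate imposes a ceiling on the return. For a pure $q$-body reward, the return cannot climb above $2/(Kq\alpha)$, to leading order. With noiseless rewards and an exact baseline we solve two cases. A Curie–Weiss bandit cools to its optimum below a critical learning rate, and above it settles exactly on the ceiling, in a Gibbs state. Bounded-degree $q$-body rewards with extensive variance reach a plateau at which $\alpha$ times the return tends to $2/[(K+1)^q-1]$ as $\alpha p$ grows, whatever the couplings.

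## Introduction

Much of the intuition that physics brings to stochastic optimization rests on a heat bath. Its temperature is set from outside, and slow cooling leads the system to low energies [1]. Fabbricatore and Palyulin [2] carried this picture over to the natural policy gradient (NPG) [3]. They approximated it by a diffusion familiar from population genetics [4], introduced the $p$-dimensional $K$-armed bandit as a model of a rough landscape, and argued that the learning rate controls an effective temperature.

In that model the bath is part of the system. The $p$ agents receive one common reward, so each perceives the random choices of the others as noise. This noise is present even in a deterministic environment, and it disappears when the policy becomes pure. We ask which state such a system selects.

Earlier work leaves this question open. For a single agent, sampled NPG can commit to a wrong action [5,6]. With noiseless rewards and the return as baseline, however, its return never decreases, at any learning rate [7]. Diffusion models of the ordinary policy gradient have been analyzed in their own right [8]. For several agents there are convergence results with exact gradients [9] and stationarity guarantees for the ordinary sampled gradient [10]. A recent spin-glass treatment takes its temperature from an entropy regularizer [11]. Sampled natural gradients on product distributions also appear in evolutionary computation [12], where large steps are known to cause harmful genetic drift [13].

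Two other lines of work are closest in method. In high-dimensional stochastic gradient descent, steps of order one over the dimension leave a finite second-order correction in the limiting dynamics [14,15]. We borrow this scaling, which has also been applied to a reinforcement-learning perceptron [16]. For perturbation-based learning on quadratic objectives, exact stability thresholds for the step size are known [17,18].

Here we derive a balance law for the return of the discrete NPG itself, although its logit updates are unbounded near pure strategies. The law is global and holds on non-convex landscapes. It gives a ceiling on the return, valid for smooth rewards as $p\to\infty$ over runs of order $p$ steps. For two families of noiseless rewards we also find the plateau that is reached. In the Curie–Weiss family, a supercritical learning rate fixes the *energy*, and the temperature adjusts to match.

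## The learning framework

Agent $j\in\{1,\dots,p\}$ draws an action $i_j\in\{1,\dots,K\}$ from the policy $\pi^j_a\propto e^{\theta^j_a}$, independently of the others. The joint action $\mathbf i$ has mean reward $\bar R(\mathbf i)$, and the return is

$$J(\pi)=\sum_{\mathbf i}\bar R(\mathbf i)\,\pi^1_{i_1}\cdots\pi^p_{i_p}.$$

At step $t$ all agents observe $R_t=\bar R(\mathbf i_t)+\zeta_t$ and subtract a baseline $h_t$. The Fisher matrix is block diagonal, so the NPG update is

$$\theta^j_{i_j}\leftarrow\theta^j_{i_j}+\alpha_t\,\frac{X_t}{\pi^j_{i_j}},\qquad X_t=R_t-h_t,\tag{1}$$

with all other logits unchanged.

Derivatives are taken along the product of simplices, and $\nabla_j$ is the block of agent $j$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix a constant $L$. A function $F(\pi)$ is *regular* if

$$|\nabla F|\le L\sqrt p,\qquad \|\nabla^2F\|\le L,\qquad \|\nabla^2F(\pi)-\nabla^2F(\pi')\|\le L\|\pi-\pi'\|_\infty .$$

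It has *bounded fields* if $|\nabla_jF|\le L$ for every $j$. It is *local* if it is a sum of terms of $C^3$ norm at most $L$, each involving at most $L$ agents, with each agent in at most $L$ terms. After enlarging $L$, local functions are regular and have bounded fields. The returns of Gaussian $q$-spin glasses are regular with high probability (see the Supplementary material).

We assume the following throughout.

1. The return $J$ is regular, and all initial probabilities are at least $1/L$.
2. The rate and the baseline depend only on the past, with $0\le\alpha_t\le A/p$ and $|h_t-J(\pi_t)|\le L\sqrt p$.
3. Given the past and $\mathbf i_t$, the noise $\zeta_t$ is centered and $E\exp(\zeta_t^2/L^2p)\le2$.

Constants $C$ may depend on $K$, $L$, $A$ and the interaction order $q$, but not on $p$. The *noiseless setting* is the case $\zeta_t=0$, $h_t=J(\pi_t)$, $\alpha_t=\alpha=A/p$.

## Diffusion limit and return ceiling

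With $\Sigma^j=\mathrm{diag}(\pi^j)-\pi^j(\pi^j)^{\top}$, define

$$\Gamma(J,F)=\sum_j\nabla_jJ\cdot\Sigma^j\nabla_jF,\qquad
\mathcal L_jF=(\mathbf 1-K\pi^j)\cdot\nabla_jF+\mathrm{tr}(\Sigma^j\nabla_j^2F),$$

and $\mathcal L=\sum_j\mathcal L_j$. These three terms are selection, mutation and genetic drift in the language of Ref. [2]. At fixed $T$, the generator $\Gamma(J,\cdot)+T\mathcal L$ is reversible for the Gibbs measure $e^{J/T}d\pi$. Writing $E_t$ for expectation given the past, the algorithm turns out to run at temperature

$$T_t=\tfrac12\alpha_tM_t,\qquad M_t=E_tX_t^2.$$

**Theorem 1 (balance law).** *Let $F=J$ or let $F$ be local. For $N\ge1$, set $\delta=N^{3/2}/\sqrt{\log p}$ and*

$$D_t=F(\pi_t)-F(\pi_0)-\sum_{n<t}\alpha_n\big[\Gamma(J,F)+T_n\mathcal LF\big](\pi_n).$$

*(a) If $F$ has bounded fields, then $E\max_{t\le Np}|D_t|\le Cp\delta$.*

*(b) If $F=J$, with or without bounded fields, then $E\max_{t'\le t\le Np}(D_t-D_{t'})\le Cp\delta$.*

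For $F=J$ both terms have a simple meaning. Let $Q^j_a=E_\pi[\bar R\mid i_j=a]$. Then

$$W:=\Gamma(J,J)=\sum_{j,a}\pi^j_a(Q^j_a-J)^2,\qquad
S:=-\mathcal LJ=E_\pi\sum_{\mathbf i'\sim\mathbf i}\big[\bar R(\mathbf i)-\bar R(\mathbf i')\big],$$

where $\mathbf i'\sim\mathbf i$ means that exactly one agent changes its action. Thus $W$ is Fisher's additive variance [19], and $S$ measures the *sharpness* of the landscape.

The variables $Q^j_{i_j}-J$ are the projections of $X_t$ onto mutually orthogonal subspaces, namely the centered functions of $i_j$. Bessel's inequality gives $W(\pi_t)\le M_t$. The drift of the return therefore satisfies

$$\alpha_tW-\tfrac12\alpha_t^2M_tS\;\le\;\alpha_tM_t\big(1-\tfrac12\alpha_tS\big).\tag{2}$$

The sign of the right side does not depend on the noise level, because the variance that drives selection also drives mutation.

We call a reward *pure $q$-body* if $\bar R=\sum_{|I|=q}R_I$, where $R_I$ depends only on the agents in $I$ and sums to zero over the action of each of them. Such rewards are eigenfunctions of the discrete Laplacian [20]. Indeed, $\mathcal L_jE_\pi R_I=-KE_\pi R_I$ for $j\in I$, so $S=KqJ$.

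**Theorem 2 (ceiling and speed limit).** *There is a random error $\mathcal E\ge0$ with $E\mathcal E\le Cp\delta$ such that the following hold for all $t\le Np$.*

*(a) If $\alpha_n\ge\alpha>0$ at every step, then*

$$J(\pi_t)\le\max\{J(\pi_0),J^*(\alpha)\}+\mathcal E,\qquad J^*(\alpha)=\max\{J(\pi):S(\pi)\le2/\alpha\}.$$

*For a pure $q$-body reward, $J^*(\alpha)\le2/(Kq\alpha)$.*

*(b) For a pure $q$-body reward and a uniform initial policy, every schedule allowed by our assumptions obeys*

$$J(\pi_t)\le\Big(\frac1{Kq}\sum_{n<t}M_n\Big)^{1/2}+\mathcal E .$$

The ceiling does not depend on $N$, so a run that is longer by any fixed factor does not raise it. The condition $S\le2/\alpha$ recalls the edge of stability of gradient descent [21], but here it is caused entirely by sampling. For an additive reward, NPG with exact gradients converges to the optimum at every learning rate.

## Mean-field bandit

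The constant $2/(Kq)$ is sharp for every $K$ and $q$. To see this, take $r\in\mathbb R^K$ with $\sum_ar_a=0$ and $r_1=\max_a|r_a|=1$, and consider the Curie–Weiss reward

$$\bar R(\mathbf i)=p^{1-q}\sum_{j_1,\dots,j_q\ \mathrm{distinct}}r_{i_{j_1}}\cdots r_{i_{j_q}}.\tag{3}$$

It is pure $q$-body, with maximum $p+O(1)$. For $q=1$ it is a sum of $p$ separate bandits.

**Theorem 3 (phase transition).** *Consider (3) in the noiseless setting. Let all agents start from the same interior policy $x_0$, with $r\cdot x_0>0$ if $q\ge2$. As $p\to\infty$, the empirical law of the policies, the return per agent and the temperature at step $\lfloor s/\alpha\rfloor$ converge in probability to deterministic limits $\mu_s$, $\mathcal J(s)$ and $T(s)$, uniformly for bounded $s$. Put $A_c=2/(Kq)$ and let $s\to\infty$.*

*(a) If $A\le A_c$, then $\mathcal J(s)\to1$ and $T(s)\to0$.*

*(b) If $A>A_c$, then $\mathcal J(s)\to A_c/A$ exponentially fast. Moreover, $\mu_s$ converges in total variation to $G_b(dx)\propto e^{b\,r\cdot x}dx$, and $T(s)\to qu_*^{q-1}/b$. Here $u_*=(A_c/A)^{1/q}$, and $b>0$ is determined by $\int r\cdot x\,dG_b=u_*$.*

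Below $A_c$ the system cools itself, with no schedule. Above $A_c$ it sustains a positive temperature in a deterministic environment, and even a policy started next to the global optimum falls to the ceiling. The monotonicity known for one agent [7] thus fails by an extensive amount.

For $K=2$, $q=1$ and $A>1$, the final temperature solves

$$\coth(1/T)-T=1/A.$$

It vanishes linearly as $A\downarrow1$ and grows like $A/3$ for large $A$.

## Disordered bandit

Theorem 2 applies directly to spin glasses. The Sherrington–Kirkpatrick reward has $K=q=2$ and maximum about $0.763p$ [22]. Its ceiling is at most $p/(2A)$, which lies below the ground state once $A>0.66$.

In a disordered landscape part of the variance is not additive. That part heats the system without contributing to selection, which lowers the plateau. For short-range interactions and large $A$ we can compute the plateau.

**Theorem 4 (universal plateau).** *Consider the noiseless setting with a uniform initial policy. Let the reward be pure $q$-body, with $|R_I|\le L$ and each agent in at most $L$ nonzero terms. Suppose that its variance under the uniform policy is $V_0\ge p/L$. There are constants $A_0,C_0$, depending only on $K,L,q$, with the following property. For any fixed $A\ge A_0$ and $s_0\ge1$, with probability tending to one as $p\to\infty$,*

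$$\left|\alpha J(\pi_t)-\frac{2}{(K+1)^q-1}\right|\le\frac{C_0}{A}\qquad\text{whenever }1\le\alpha t\le s_0 .$$

Neither the graph nor the size of the couplings enters the leading term. Ferromagnets, $\pm1$ Edwards–Anderson glasses and centered Max-Cut rewards on regular graphs of bounded degree all stall at $J\approx1/(4\alpha)$. This is half the bound of Theorem 2.

## Discussion

Our results support the drift-diffusion picture of Ref. [2] in the many-agent limit, with temperature $\alpha M/2$. Because $M$ is generated by the policy, this temperature behaves differently from that of an external bath. In a pure $q$-body landscape sharpness is proportional to return, so raising the learning rate excludes the best maxima first.

The right side of (2) is then largest at $\alpha_t=1/(KqJ)$. Along the speed limit, while $M$ is constant, this choice equals $(KqMt)^{-1/2}$. Ref. [2] obtained the same decay in $t$ from a regret bound.

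We have taken $p\to\infty$ first, at fixed $K$. This differs from the large-$K$ random table of Ref. [2]. Our error bound decays slowly and says nothing beyond order $p(\log p)^{1/3}$ steps, because we do not control the large logit jumps of agents very close to the boundary. For rewards with bounded fields, a small floor on the probabilities improves $\delta$ to $Np^{-1/10}$ (see the Supplementary material). For Gaussian mean-field glasses we have proved only the upper bounds. It also remains open whether self-cooling near the critical rate finds better maxima of a glass than exact gradient flow does.

## Appendix I: Ceiling and learning rate scheduling

We prove Theorem 2. Write $J_t=J(\pi_t)$, and let $\mathcal E'$ be the maximum in Theorem 1(b). Each drift term is at most $C$ in absolute value, because $W$, $|S|$ and $M_t$ are $O(p)$ (for $M_t$, see Step 1 of the Supplementary material).

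For (a), let $t'\le t$ be the last step with $J_{t'}\le\max\{J_0,J^*(\alpha)\}$. For $t'<n\le t$ we have $S(\pi_n)>2/\alpha\ge2/\alpha_n$, so the drift is nonpositive by (2). Hence $J_t\le J_{t'}+C+\mathcal E'$. The bound on $J^*$ follows from $S=KqJ$.

For (b), put $y_t=(\sum_{n<t}M_n/Kq)^{1/2}$. Suppose $J_n>y_{n+1}$ and $M_n>0$. Maximizing (2) over the rate bounds the drift by

$$\frac{M_n}{2KqJ_n}\le\frac{y_{n+1}^2-y_n^2}{2y_{n+1}}\le y_{n+1}-y_n .$$

If $M_n=0$, the drift vanishes. Let $t'\le t$ be the last step with $J_{t'}\le y_{t'+1}$, which exists because $J_0=0$. Summing from $t'$ gives

$$J_t\le y_{t+1}+C+\mathcal E'\le y_t+C\sqrt p+\mathcal E'.$$

Both claims follow with $\mathcal E=\mathcal E'+C\sqrt p$. ∎

## Appendix II: The plateau at large learning rate

We prove Theorem 4. In this appendix, constants in $O(\cdot)$ do not depend on $A$. Terms $o(p)$ are in probability at fixed $A$, uniformly for $\alpha t\le s_0$.

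Let $V=\mathrm{Var}_\pi\bar R$, so that $T_t=\alpha V(\pi_t)/2$. The functions $J$, $W$ and $V$ are local polynomials of bounded degree. The operator $-\mathcal L_j$ is symmetric for the flat measure. It is diagonalizable on polynomials of degree at most $n$, with eigenvalues $k(k+K-1)$ for $k\le n$. Each $F\in\{W,V\}$ is therefore its flat average $\bar F$ plus a bounded number of local eigenfunctions $F_\lambda$, with $\mathcal LF_\lambda=-\lambda F_\lambda$ and $\lambda\ge K$.

**Relaxation.** Since $\Gamma(J,F_\lambda)=O(p)$, Theorem 1(a) gives

$$F_\lambda(\pi_{n+1})=(1-\lambda\alpha T_n)F_\lambda(\pi_n)+O(\alpha p)+D_{n+1}-D_n .$$

For large $p$ the factors $1-\lambda\alpha T_n$ lie in $(0,1]$. When we iterate, summation by parts bounds the total contribution of $D$ by $2\max|D_n|=o(p)$. Put $\tau_t=\sum_{n<t}\alpha T_n$. If $T_n\ge T_{\min}$ for all $n<t$, we obtain

$$F(\pi_t)=(e^{\tau_t\mathcal L}F)(\pi_0)+O(p/T_{\min})+o(p).\tag{4}$$

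**The flow without selection.** For centered vectors $r,r'\in\mathbb R^K$, let $g=r\cdot\pi^j$ and $g'=r'\cdot\pi^j$. Then

$$\mathcal Lg=-Kg,\qquad \mathcal L(gg')=-2(K+1)gg'+2\sum_a\pi^j_ar_ar'_a .$$

At the uniform policy this gives $e^{\tau\mathcal L}g=0$ and

$$e^{\tau\mathcal L}(gg')=\frac{w(\tau)}K\sum_ar_ar'_a,\qquad w(\tau)=\frac{1-e^{-2(K+1)\tau}}{K+1}.$$

Expanding $\bar R$ in a product orthonormal basis, we find $(e^{\tau\mathcal L}J^2)(\pi_0)=w^qV_0$. The multilinear function $E_\pi\bar R^2$ keeps the value $V_0$ at $\pi_0$. Therefore

$$(e^{\tau\mathcal L}V)(\pi_0)=(1-w^q)V_0\ge\tfrac23V_0 .$$

Now let $\tau\to\infty$, and use that $\mathcal L(J^2)=2W-2KqJ^2$ has flat average zero. This yields

$$\bar V=\big[1-(K+1)^{-q}\big]V_0,\qquad \bar W=Kq(K+1)^{-q}V_0 .$$

**The temperature stays high.** Suppose that $V\ge V_0/2$ at all steps before $t$. Then (4) holds with $T_{\min}=A/(4L)$. For large $A$ it gives

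$$V(\pi_t)\ge\tfrac23V_0-O(p/A)-o(p)\ge V_0/2 .$$

By induction, with probability tending to one, this bound holds throughout. For $\alpha t\ge1/2$ we then have $\tau_t\ge A/(8L)$. So (4) gives $V=\bar V(1+O(1/A))$ and $W=\bar W(1+O(1/A))$.

**The return.** The balance law for $J$ reads

$$J_{n+1}=(1-Kq\alpha T_n)J_n+Kq\alpha T_n\,\frac{2W(\pi_n)}{Kq\,\alpha V(\pi_n)}+D_{n+1}-D_n .$$

We iterate from step $\lceil1/(2\alpha)\rceil$. Up to $o(p)$, $J_t$ is a convex combination of a starting value of size $O(p)$ and of the numbers

$$\frac{2W}{Kq\,\alpha V}=\frac{2\,(1+O(1/A))}{\alpha\,[(K+1)^q-1]} .$$

For $\alpha t\ge1$ the weight of the starting value is exponentially small in $A$. Multiplying by $\alpha=A/p$ proves the claim. ∎

# Supplementary material

## Derivation of the balance law

We prove Theorem 1. We may assume that $p$ is large and $N\le p$, because Step 1 gives the deterministic bound $|D_t|\le CNp$.

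### Step 1: Truncation

We use the following inequality [23]. Let $Z$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. If $\sum_j(Z-Z_j)^2\le v$ everywhere, then $P(Z-EZ>x)\le e^{-x^2/2v}$.

Changing $i_j$ changes $\bar R$ by at most $\sqrt2\,|\nabla_jJ|$, evaluated at the vertex $\mathbf i$. The inequality therefore applies to $\pm\bar R$ with $v=2L^2p$. It follows that $X_t/\sqrt p$ has uniformly sub-Gaussian conditional tails. In particular $M_t\le Cp$, and so $|D_t|\le CNp$.

Replace $\alpha_tX_t$ in (1) by

$$\epsilon=\alpha_tX_t\,\mathbf 1\{|X_t|\le\sqrt p\log p\},$$

and set the rate to zero after the first step at which the two differ. This alters the run with probability smaller than any power of $p$. It alters the conditional moments below by equally small amounts, which we omit. We now have

$$|\epsilon|\le Ap^{-1/2}\log p,\qquad E_t|\epsilon|^k\le Cp^{-k/2}\quad(k\le4).$$

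### Step 2: Few agents reach the boundary

Put $\kappa=p^{-1/10}$. Let $\tilde\pi^j$ be $\pi^j$ stopped when one of its entries first falls below $\kappa$, and let $U=U_t$ be the set of agents not yet stopped. The stopping is only for bookkeeping: actions are still drawn from $\pi$. For $j\in U$ write $x_j=\pi^j_{i_j}\ge\kappa$, so that $|\epsilon|/x_j=o(1)$.

Let $\phi(x)=-\sum_a\log x_a\ge0$. For $j\in U$, one update changes $\phi(\pi^j)$ by

$$K\log\big[1+x_j(e^{\epsilon/x_j}-1)\big]-\frac{\epsilon}{x_j}\;\le\;\epsilon\Big(K-\frac1{x_j}\Big)+\frac{K\epsilon^2}{x_j}.$$

The first term has conditional mean $\alpha_t\sum_a(J-Q^j_a)$. Summed over $U$, this is at most $C\alpha_t\sqrt p\,|\nabla J|\le C$.

The variable $\sum_{j\in U}1/x_j$ has mean at most $Kp$ and variance at most $Kp/\kappa$. By Cauchy–Schwarz, the second terms also have total mean at most $C$.

Hence $E\sum_j\phi(\tilde\pi^j_{\lfloor Np\rfloor})\le CNp$. Every stopped agent has $\phi\ge\frac1{10}\log p$. The fraction $f$ of agents stopped by step $Np$ therefore satisfies

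$$Ef\le CN/\log p.\tag{S1}$$

### Step 3: One update

For $j\in U$ set

$$\xi^j=\mathbf e_{i_j}-\pi^j,\qquad \chi^j=\Big(\frac1{2x_j}-1\Big)\xi^j,$$

where $\mathbf e_a$ is a basis vector. Set both to zero for $j\notin U$. The increment of $\tilde\pi^j$, for $j\in U$, is

$$d^j=\frac{x_j(e^{\epsilon/x_j}-1)}{1+x_j(e^{\epsilon/x_j}-1)}\,\xi^j=\epsilon\xi^j+\epsilon^2\chi^j+O(|\epsilon|^3\kappa^{-2}).$$

In particular $\|d\|_\infty\le C|\epsilon|$ and $|d|^2\le Cp\epsilon^2$. By regularity, the increment of $F(\tilde\pi)$ is

$$\Delta F=\epsilon\,\nabla F\cdot\xi+\epsilon^2Y+O(p|\epsilon|^3\kappa^{-2}),\qquad Y=\nabla F\cdot\chi+\tfrac12\,\xi\cdot\nabla^2F\,\xi,\tag{S2}$$

with derivatives evaluated at $\tilde\pi_t$.

Given the past, the blocks $\xi^j$ are independent, bounded and centered. Direct summation over $i_j$ gives, for $j\in U$,

$$E_t[X_t\xi^j]=\Sigma^j\nabla_jJ(\pi_t),\qquad E_t\chi^j=\tfrac12(\mathbf 1-K\pi^j),\qquad E_t\,\xi^j(\xi^j)^{\top}=\Sigma^j .$$

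Thus $E_tY=\frac12\sum_{j\in U}\mathcal L_jF(\tilde\pi_t)$.

The shared reward is correlated with every action, so we must decouple $\epsilon^2$ from $Y$. The linear part of $Y$ has variance at most $C|\nabla F|^2\kappa^{-2}\le Cp\kappa^{-2}$. The variance of the quadratic part is at most $C$ times the squared Hilbert–Schmidt norm of $\nabla^2F$, hence at most $Cp$. So

$$|\mathrm{Cov}_t(\epsilon^2,Y)|\le Cp^{-1}\cdot p^{1/2}\kappa^{-1}=Cp^{-2/5}.$$

The remainder in (S2) has mean $O(p^{-3/10})$. We conclude that

$$E_t\Delta F=\alpha_t\sum_{j\in U}\Big[\nabla_jJ(\pi_t)\cdot\Sigma^j\nabla_jF(\tilde\pi_t)+T_t\,\mathcal L_jF(\tilde\pi_t)\Big]+O(p^{-3/10}).\tag{S3}$$

We also have $E_t(\nabla F\cdot\xi)^2\le Cp$ and $|Y|\le Cp/\kappa$. Hence (S2) gives $E_t(\Delta F)^2\le Cp^{1/4}$. By Doob's inequality, the martingale $\sum(\Delta F-E_t\Delta F)$ has expected maximum modulus at most $C\sqrt N\,p^{5/8}$ up to step $Np$.

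### Step 4: Removing the stopping

We have $|\tilde\pi_t-\pi_t|\le\sqrt{2fp}$. Regularity then gives

$$|F(\tilde\pi_t)-F(\pi_t)|\le Cp\sqrt f,\qquad |\nabla F(\tilde\pi_t)-\nabla F(\pi_t)|\le C\sqrt{fp},\qquad \sum_{j\notin U}|\nabla_jF|\le Cp\sqrt f .$$

These bounds show that the first-order parts of $\sum_{j\in U}\mathcal L_jF(\tilde\pi_t)$ and $\mathcal LF(\pi_t)$ differ by at most $Cp\sqrt f$. The second-order parts vanish for $F=J$, by multilinearity. For local $F$ they differ in at most $Cfp$ bounded terms. Replacing $\nabla F(\tilde\pi_t)$ by $\nabla F(\pi_t)$ in the selection term of (S3) costs $C\sqrt f$ per step.

Summing (S3), we obtain

$$D_t=B_t-\sum_{n<t}\alpha_n\sum_{j\notin U_n}\big(\nabla_jJ\cdot\Sigma^j\nabla_jF\big)(\pi_n),\tag{S4}$$

where, by (S1),

$$E\max_{t\le Np}|B_t|\le CNp\,E\sqrt f+CNp^{7/10}\le Cp\delta .$$

If $F$ has bounded fields, each step contributes at most $C\sqrt f$ in absolute value to the sum in (S4). This proves (a). If $F=J$, every term of that sum is nonnegative, so $D_t-D_{t'}\le2\max|B_n|$. This proves (b). ∎

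### A floor on the probabilities

Suppose that after each update, any logit more than $\frac1{10}\log p$ below its agent's largest logit is raised to that level. All probabilities then stay above $\kappa/K$, so the one-step estimates of Steps 2 and 3 apply to every agent without stopping.

While a logit is being raised, its probability is at most $\kappa$. Raising it by $z$ therefore lowers $\phi$ by at least $z/2$ and moves the policy by at most $2\kappa z$. By Step 2, the expected total of all raises is at most $CNp$. If $F$ has bounded fields, their expected total effect on $F$ is at most $CNp\kappa$. Thus Theorem 1(a) holds with $\delta=Np^{-1/10}$, and so does Theorem 2 when $J$ has bounded fields.

### Regularity of Gaussian spin glasses

For $K=2$ put $m_j=\pi^j_1-\pi^j_2$, and let

$$J=p^{(1-q)/2}\sum_{j_1<\dots<j_q}Z_{j_1\dots j_q}m_{j_1}\cdots m_{j_q},$$

with independent standard Gaussian couplings. A union bound over nets of the unit sphere shows that the $q$-linear form $Z$ has norm at most $C\sqrt p$, with probability at least $1-e^{-p}$. Since $|m|\le\sqrt p$, the $k$th derivative of $J$ then has norm at most $Cp^{1-k/2}$. Regularity follows from the cases $k=1,2,3$, together with $|m-m'|\le\sqrt p\,\|m-m'\|_\infty$.

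## Solution of the mean-field bandit

We prove Theorem 3. Here $\Gamma$ and $\mathcal L$ act on a single simplex, $g(x)=r\cdot x$, and $\mu(\varphi)=\int\varphi\,d\mu$. To a probability measure $\mu$ we associate

$$u=\mu(g),\qquad v=\mu(\Gamma(g,g)),\qquad c=qu^{q-1},\qquad T=\tfrac12Ac^2v,\qquad \mathcal J=u^q .$$

### The limit equation

The return of (3) is a multilinear polynomial in the variables $g(\pi^j)$, whose $k$th partial derivatives are $O(p^{1-k})$. It is therefore regular. Computing $u,v,c$ from the empirical law, we have $J=pu^q+O(1)$, and each first partial derivative is $c+O(1/p)$.

Expand $\bar R$ in the independent centered variables $r_{i_j}-g(\pi^j)$. The part of order $k$ has variance $O(p^{2-k})$, so $M_t=pc^2v+O(1)$.

Now apply Theorem 1(a) to $F=\sum_j\varphi(\pi^j)$, for polynomials $\varphi$. The empirical average of $\varphi$ is uniformly close, in probability, to a function of $s$ with bounded Lipschitz constant. The empirical laws are therefore tight. Every limit is continuous, starts at $\delta_{x_0}$ and solves

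$$\frac d{ds}\mu_s(\varphi)=\mu_s\big(c\,\Gamma(g,\varphi)+T\mathcal L\varphi\big).\tag{S5}$$

By approximation, this holds for all smooth $\varphi$.

### Return and accumulated temperature

Consider any solution of (S5). Taking $\varphi=g$ gives $\dot u=cv-KTu$. Hence

$$\dot{\mathcal J}=KqT\Big(\frac{A_c}A-\mathcal J\Big),\qquad
\frac{A_c}A-\mathcal J(s)=\Big(\frac{A_c}A-\mathcal J(0)\Big)e^{-Kq\int_0^sT}.\tag{S6}$$

So $\mathcal J$ moves monotonically toward $A_c/A$. For $q\ge2$ it follows that $u$ stays above a positive constant. For every $q$, therefore, $c$ stays above a positive constant.

Next take $\varphi=\log(x_a+\eta)$ with $\eta>0$. Then

$$\Gamma(g,\varphi)=\frac{x_a(r_a-g)}{x_a+\eta}\ge-2,\qquad
\mathcal L\varphi=\frac{1-Kx_a}{x_a+\eta}-\frac{x_a(1-x_a)}{(x_a+\eta)^2}\ge-(K-1).$$

Thus $\mu_s(\varphi)$ is bounded below uniformly in $\eta$, and $\mu_s$ puts no mass on the boundary. In particular $T(s)>0$. Taking $a=1$ and $\eta\to0$ gives a version of the log-policy regret bound used in Ref. [2]:

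$$\int_0^sc\,(1-u)\le\log\frac1{x_{0,1}}+(K-1)\int_0^sT .\tag{S7}$$

If $A\le A_c$, then $\mathcal J$ is nondecreasing. A limit below $1$ would force $\int_0^\infty T=\infty$ by (S7). Then (S6) would give $\mathcal J\to A_c/A\ge1$, a contradiction. So $u\to1$. Since $v\le2(1-u)$, also $T\to0$. This proves (a).

If $A>A_c$, then $u$ stays in a compact subinterval of $(\min_ar_a,1)$. By (S7), there is $\gamma>0$ with

$$\int_0^sT\ge\gamma s-C.\tag{S8}$$

Equation (S6) now gives the exponential convergence in (b).

### Uniqueness and smoothness

We use the classical spherical representation of the Wright–Fisher diffusion. On the sphere of radius $2$ in $\mathbb C^K$, put $x_a=|z_a|^2/4$. Then

$$\Delta x_a=1-Kx_a,\qquad \nabla x_a\cdot\nabla x_b=x_a(\delta_{ab}-x_b).$$

So $\mathcal L$ becomes the Laplacian and $\Gamma$ becomes the inner product of gradients. The uniform measure projects to the flat measure on the simplex.

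Lift $\mu_s$ by giving the $z_a$ independent uniform phases. Averaging a polynomial in $z,\bar z$ over the phases gives a polynomial in $x$, and this averaging commutes with $\Delta$ and $\nabla g\cdot\nabla$. The lift is therefore a weak solution of

$$\partial_s\rho=T\Delta\rho-c\,\nabla\cdot(\rho\nabla g).\tag{S9}$$

The coefficients $c$ and $T$ are polynomials in the moments of $\mu_s$, so they are smooth by (S5). Since $T>0$, standard parabolic theory on a compact manifold gives a smooth positive density $\rho_s$ for $s>0$.

Let $\mu'$ be a second solution, with coefficients $c',T'$. Test it against the solution of the backward equation for $(c,T)$ with smooth terminal value $\varphi$ at time $s$. That solution has bounded $C^2$ norm on bounded time intervals, so

$$|\mu_s(\varphi)-\mu'_s(\varphi)|\le C_\varphi\int_0^s\big(|c-c'|+|T-T'|\big).$$

Take $\varphi=g$ and $\varphi=\Gamma(g,g)$. Gronwall's lemma gives $c=c'$ and $T=T'$, and then $\mu=\mu'$. This proves the convergence as $p\to\infty$.

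### Convergence to the Gibbs state

Let $A>A_c$. We use an entropy argument of the kind known for flows at constant energy [25]. The mean $G_b(g)$ increases smoothly and strictly from $\min_ar_a$ to $1$ as $b$ runs over $\mathbb R$. Let $b(u)$ be its inverse. Define

$$\beta=\frac cT,\qquad H=\mathrm{KL}(\rho_s\,|\,G_{b(u)}),\qquad I=\int|\nabla\log\rho_s-\beta\nabla g|^2\rho_s .$$

Integration by parts in (S9) gives $\frac d{ds}\int\rho\log\rho=-TI+\beta\dot u$. The function $b(u)u-\log\int e^{b(u)g}$ has derivative $b(u)$ in $u$. Hence

$$\dot H=-TI+\big(\beta-b(u)\big)\dot u .$$

By (S6), $\beta\dot u=Kq(A_c/A-\mathcal J)$ and $\dot u=\dot{\mathcal J}/c$. Both decay exponentially, and $b(u)$ stays bounded.

The uniform measure on the sphere satisfies a logarithmic Sobolev inequality with some constant $\lambda_0>0$. Tilting it by a function of oscillation at most $2\beta$ costs at most a factor $e^{-2\beta}$ [24]. Therefore

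$$I\ge\lambda_0e^{-2\beta}\,\mathrm{KL}(\rho_s|G_\beta)\ge\lambda_0e^{-2\beta}H.$$

The second inequality uses $\mathrm{KL}(\rho_s|G_\beta)=H+\mathrm{KL}(G_{b(u)}|G_\beta)$.

Since $T$ is bounded, (S8) shows that the set of times with $T\ge\gamma/2$ has infinite measure. On that set $\beta$ is bounded. So there are $\lambda,\gamma'>0$ with

$$\dot H\le-\lambda\,\mathbf 1\{T\ge\gamma/2\}\,H+Ce^{-\gamma's},$$

and consequently $H\to0$. By Pinsker's inequality and $u\to u_*$, we get $\mu_s\to G_b$ in total variation, with $b=b(u_*)>0$.

Finally, $G_b(\Delta g+b|\nabla g|^2)=0$ gives $v\to Ku_*/b$. Using $AKqu_*^q=2$, we conclude that

$$T\to\frac A2\,\big(qu_*^{q-1}\big)^2\,\frac{Ku_*}{b}=\frac{qu_*^{q-1}}b .\qquad∎$$
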